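\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fpm}{\{-1,+1\}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{A rank theorem for the interactions of two-level designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine asymptotically how few interactions an orthogonal array can
estimate. For a two-level design of strength two with $n$ factors and $N$ runs,
all distinct, let $r_t$ be the rank of the model matrix of all effects of order
at most $t$, and put $L=\log_2(N/(n+1))$. For every fixed $t\ge2$ we prove that
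$r_t\ge(1-o(1))(n+1)L^{t-1}/t!$ as $L\to\infty$, uniformly in $n$. The constant
is best possible, even among even--odd designs of strength three. The case $t=2$
extends the Freiman--Ruzsa theorem in $\mathbb F_2^m$, with its sharp exponent,
from regular to nonregular designs. We also find the best exponent when $t$ is a
fixed fraction of $L$ below one half, and prove a nonasymptotic inequality for
the generating function of the ranks. If $(n+1)/N=(k+1)/2^k$ with $k\ge1$, this
inequality gives a saturated model whose effects have mean order at most
$k/2+2$, which is optimal up to the additive constant.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} two-level designs; estimable interactions;
even--odd designs; Freiman--Ruzsa theorem; Hilbert function.

\smallskip
\noindent\textbf{MSC 2020:} 05B15 (primary); 62K15, 11B30, 05D05 (secondary).

\section{Introduction}

The runs of a two-level design on $n$ factors are points $x\in\Fpm^n$. Each
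$s\subseteq[n]=\{1,\dots,n\}$ defines an \emph{effect}
$\chi_s(x)=\prod_{i\in s}x_i$ of order $|s|$, whose sum over the $N$ runs is the
$J$-characteristic $j(s)$. Strength $d$ means that $j(s)=0$ for $1\le|s|\le d$.
We study the numbers
\[
  r_t=\operatorname{rank}\bigl(\chi_s(x)\bigr)_{x\text{ a run},\ |s|\le t}
     =\operatorname{rank}\bigl(j(s\mathbin{\triangle}s')\bigr)_{|s|,|s'|\le t}.
\]
The difference $r_t-r_{t-1}$ counts the degrees of freedom for $t$-factor
interactions that remain once all effects of lower order have been fitted.

These ranks are the reason for studying \emph{even--odd} designs, which have
nonzero $J$-characteristics of both parities. A fold-over design offers at most
$N/2-1$ degrees of freedom for two-factor interactions, and an even--odd design
of strength three can offer many more~\cite{CMY,ESVG,VGS}. The divisibility
theorem of Eendebak~\cite{Eendebak} concerns the far end of the sequence $(r_t)$.
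If $f$ counts the runs and $q$ is the first odd order with a nonzero
characteristic, then $f(x)-f(-x)$ is orthogonal to all effects of order below
$q$. Those effects therefore fail to saturate the runs together with their mirror
images, and Eendebak shows that this requires $N\ge2^{q-1}$. We ask what $N$ and
$n$ guarantee about the rest of the sequence.

For regular designs this is a question in additive combinatorics. The columns,
including the constant one, form a generating set $S$ of $\mathbb F_2^m$, where
$N=2^m$, and $r_t$ is the size of the $t$-fold sumset of $S$. Ruzsa~\cite{Ruzsa}
proved that $|S+S|\le K|S|$ bounds $N/|S|$ in terms of $K$. Green and
Tao~\cite{GT} obtained the sharp exponent, $N/|S|\le2^{(2+o(1))K}$, and
Even-Zohar~\cite{EZ} found the exact bound. These proofs use the group
structure.

Two tools apply to arbitrary designs of strength two. Estimable effects can be
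chosen to form a simplicial complex~\cite{PW}, so the Kruskal--Katona theorem is
available; but it forces no more than about $\frac12(\log_2N)^2$ two-factor
interactions, however large $n$ is. The linear form of Kneser's
theorem~\cite{LP,MZ} gives $r_t\ge tn+1$ when the model space does not split over
a partition of the runs; this bound does not grow with $N$.

\paragraph{Main results.}
Consider a design of strength two with $n$ factors and $N$ runs, all distinct.
Define $L$ and the real number $k\ge1$ by $(n+1)/N=2^{-L}=(k+1)2^{-k}$. Limits
are taken as $L\to\infty$ and are uniform over all such designs.

\begin{enumerate}[nosep]
\item (Theorem~\ref{thm:fixed}) For fixed $t\ge2$,
  \[ r_t\ \ge\ (1-o(1))\,(n+1)\,\frac{L^{t-1}}{t!}. \]
  In particular, $r_2\le K(n+1)$ implies $N\le2^{(2+o(1))K}(n+1)$ as
  $K\to\infty$.
\item (Theorem~\ref{thm:linear}) For fixed $0<\alpha<\frac12$ we have
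  $r_{\lfloor\alpha L\rfloor}\ge(n+1)2^{(h(\alpha)-o(1))L}$, where $h$ is the
  binary entropy function.
\item (Theorem~\ref{thm:gf} and Corollary~\ref{cor:mean}) For every $k$, some
  saturated model has mean order at most $k/2+2$. For $\lambda\ge0$ and
  $t\ge k/2+1+\lambda\sqrt{k+2}$ we have $r_t\ge(1-e^{-2\lambda^2})N$.
\end{enumerate}

\medskip\noindent
The constant $1/t!$, the exponent $h(\alpha)$ and the value $k/2$ are best
possible (Section~\ref{sec:sharp}). For regular designs, \cite{EZ} remains more
precise than the first statement.

The main step is Theorem~\ref{thm:order}. It takes the place of the compressions
of~\cite{GT}, which turn a subset of $\mathbb F_2^m$ into a down-set. We order the
runs at random and obtain one down-set for each run, and we bias the order so that
none of these down-sets is small.

\section{Preliminaries}

For $\Gamma\subseteq\Fpm^n$, let $V_t(\Gamma)$ be the space of real functions on
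$\Gamma$ spanned by the effects of order at most $t$. These are the polynomial
functions of degree at most $t$. Put $r_t(\Gamma)=\dim V_t(\Gamma)$ and
$r_{-1}=0$. As a function of $\Gamma$, the rank $r_t$ is monotone and
subadditive.

Call a nonempty set $\Gamma$ \emph{$a$-spread}, where $0<a\le1$, if
\[ r_1(X)\ge a|X|\qquad\text{for every }X\subseteq\Gamma. \]
This is the only property of a design that we use. Throughout,
\begin{equation}\label{eq:par}
  M=|\Gamma|,\qquad a=2^{-L}=(k+1)2^{-k},\qquad k\ge1 .
\end{equation}

\begin{lemma}[Leverage]\label{lem:lev}
If all diagonal entries of the hat matrix of the main-effects model are at least
$a$, then the set of distinct runs is $a$-spread. For a design of strength two
this holds with $a=(n+1)/N$.
\end{lemma}

\begin{proof}
The principal submatrix on a set $X$ of distinct runs has rank $r_1(X)$,
eigenvalues in $[0,1]$ and trace at least $a|X|$. At strength two, the hat matrix
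has entries $(1+\langle x,y\rangle)/N$.
\end{proof}

\begin{remark}
Our theorems therefore also cover nonorthogonal designs and designs with repeated
runs. They cover mixed-level arrays of strength two as well: code each level by
its own two-level column, and take $a=\bigl(1+\sum_i(s_i-1)\bigr)/N$, where factor
$i$ has $s_i$ levels.
\end{remark}

The next lemma is Petridis's proof~\cite{Petridis} of Pl\"unnecke's inequality,
with dimensions in place of cardinalities as in~\cite{Lecouvey}. For spaces $U,W$
of functions, $UW$ denotes the span of their pointwise products.

\begin{lemma}[Growth]\label{lem:growth}
Let $\Gamma$ be $a$-spread, let $0<\delta<1$, and put
$K=r_2(\Gamma)/(\delta aM)$. There is $Y\subseteq\Gamma$ with
$|Y|\ge(1-\delta)M$ and $r_m(Y)\le K^m\,r_1(\Gamma)$ for all $m\ge0$.
\end{lemma}

\begin{proof}
Let $X\subseteq\Gamma$ with $|X|>\delta M$, and put $V=V_1(X)$. Choose a nonzero
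subspace $W\subseteq V$ minimizing $K'=\dim WV/\dim W$. Then
$K'\le r_2(X)/r_1(X)\le K$.

We claim that $\dim UWV\le K'\dim UW$ whenever $U$ is spanned by nowhere-zero
functions. This is clear for $U=0$. Suppose it holds for $U$, let $u$ be nowhere
zero, and put $U'=U+\R u$ and $W'=\{w\in W:uw\in UW\}$. Since
$uW'V\subseteq UWV\cap uWV$,
\[
 \dim U'WV\le\dim UWV+\dim WV-\dim W'V
 \le K'(\dim UW+\dim W-\dim W')=K'\dim U'W.
\]
Taking $U=V_0(X),V_1(X),\dots$ gives $\dim WV_m(X)\le K^m\dim W$. Let $Z$ be the
union of the supports of the functions in $W$. Some $w\in W$ has support exactly
$Z$, so $r_m(Z)\le K^m\dim W$. Also $r_1(X\setminus Z)\le r_1(X)-\dim W$.

Start with $X=\Gamma$, and replace $X$ by $X\setminus Z$ until $|X|\le\delta M$.
The dimensions of the spaces $W$ sum to at most $r_1(\Gamma)$. By subadditivity,
the union of the removed sets can serve as $Y$.
\end{proof}

A \emph{basis} of $\Gamma$ is a maximal affinely independent subset. Let
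$B\subseteq\R^\Gamma$ be the convex hull of the indicator vectors of the bases.
We need two facts from Edmonds~\cite{Edmonds}. First, a nonnegative vector whose
sum over every $X$ is at most $r_1(X)$ is a convex combination of indicators of
independent sets. Extending those sets to bases, we see that if $\Gamma$ is
$a$-spread, then
\begin{equation}\label{eq:base}
  \text{some $b\in B$ has $b_x\ge a$ for all $x\in\Gamma$.}
\end{equation}
Second, if the points have distinct weights, then there is a unique basis of
least weight. It consists of the points that lie outside the affine span of the
lighter points.

\section{The ordering theorem}

A \emph{staircase} is a nonempty finite union of boxes $\prod_{i=1}^n[0,c_i]$
with $0<c_i\le1$. For a staircase $A$, let $A^{(t)}$ be the set of
$\zeta\in[0,1]^n$ for which there are points $\xi^1,\dots,\xi^l\in A$, with
$1\le l\le t$, such that
\[
  \zeta_i\le\max(\xi^1_i,\dots,\xi^l_i)\quad\text{for all but at most $t-l$ indices $i$.}
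\]
These sets are closed downwards and increase with $t$, from
$A^{(0)}=\varnothing$ to $A^{(n+1)}=[0,1]^n$.

A \emph{symmetric law} is a continuous distribution function $G$ on $[0,1]$ with
$G(u)+G(1-u)=1$. We write $G^n$ for its product measure, and $\mu$ for Lebesgue
measure, which is the case $G(u)=u$.

\begin{theorem}[Ordering theorem]\label{thm:order}
If $\Gamma$ is $a$-spread, there are staircases $A_x$, $x\in\Gamma$, with
$\mu(A_x)=a$ such that
\begin{equation}\label{eq:order}
  \sum_{x\in\Gamma}G^n\bigl(A_x^{(t)}\bigr)\le r_t(\Gamma)
\end{equation}
for every $t\ge0$ and every symmetric law $G$.
\end{theorem}

The freedom to choose $G$ is what produces the sharp constants. We first prove a
lemma, by the convex minimization familiar from semi-discrete optimal transport.
For a polytope $F$, let $\sigma_F(s)=\min_{y\in F}\langle s,y\rangle$, and let
$F[s]$ be the face on which this minimum is attained. If $F$ is a random face of
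$B$, let $\E F$ be the Minkowski average of its finitely many values. Then
$\sigma_{\E F}=\E\sigma_F$ and $(\E F)[s]=\E(F[s])$ for fixed $s$.

\begin{lemma}[Shifts]\label{lem:shift}
Let $F$ be a random face of $B$, let $\eta\in\R^\Gamma$ be a bounded random
vector, and let $b\in\E F$. There is a fixed $w\in\R^\Gamma$ with
$b\in\E(F[w+\eta])$.
\end{lemma}

\begin{proof}
Choose $v$ so that $b$ is in the relative interior of $(\E F)[v]$, and put
$F'=F[v]$. Let $U$ be the linear space parallel to $\E F'$. The continuous
function
\[ \Phi(w)=\langle w,b\rangle-\E\,\sigma_{F'}(w+\eta) \]
is invariant under translation by $U^\perp$. It differs by a bounded amount from
$\langle w,b\rangle-\sigma_{\E F'}(w)$, which is at least a positive multiple of
$\|w\|$ on $U$. Hence $\Phi$ attains its minimum, at $w_0$ say. By dominated
convergence, its one-sided derivative there in a direction $d$ is
\[ \langle d,b\rangle-\E\,\sigma_{F'[w_0+\eta]}(d). \]
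This is nonnegative for every $d$, so $b\in\E(F'[w_0+\eta])$. Since $\eta$ is
bounded and $B$ has finitely many faces, $F[Rv+w_0+\eta]=F'[w_0+\eta]$ for a
sufficiently large constant $R$. Take $w=Rv+w_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Given a linear order on $\Gamma$, call $x$ a \emph{$t$-pivot} if some function in
$V_t(\Gamma)$ vanishes at all predecessors of $x$ but not at $x$. Every order has
exactly $r_t(\Gamma)$ such points.

For $\theta\in[0,1]^n$, put $\xi^x_i=\theta_i$ if $x_i=1$ and
$\xi^x_i=1-\theta_i$ if $x_i=-1$. Given $w_1,\dots,w_n\in\R^\Gamma$, define
$s_i(x)=w_i(x)+\xi_i^x$, and order $\Gamma$ lexicographically by
$(s_1(x),\dots,s_n(x))$. If $\theta$ has law $G^n$ with $G$ symmetric, then so
does each $\xi^x$, and almost surely there are no ties.

We choose the $w_i$ using uniform $\theta$. Take $b$ from~\eqref{eq:base}.
Applying Lemma~\ref{lem:shift} $n$ times gives $w_1,\dots,w_n$ with
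$b\in\E\bigl(B[s_1][s_2]\cdots[s_n]\bigr)$. For a fixed $\theta$ without ties and
small $\delta>0$, this face is $B[s_1+\delta s_2+\dots+\delta^{n-1}s_n]$. Its
only point is the indicator of the $1$-pivots. Thus $x$ is a $1$-pivot with
probability $b_x\ge a$.

Fix $x$. For $y\ne x$, let $i(y)$ be the first $i$ with
$(w_i(y),y_i)\ne(w_i(x),x_i)$. If $y_{i(y)}=x_{i(y)}$, the relative order of $x$
and $y$ does not depend on $\theta$. Otherwise $y$ precedes $x$ when
$\xi^x_{i(y)}$ exceeds a constant $c_y$, and follows $x$ when it is smaller. So
the set of predecessors of $x$ is almost surely $P(\xi^x)$, where
\[
  P(\xi)=D\cup\{y: y_{i(y)}=-x_{i(y)},\ \xi_{i(y)}>c_y\}
\]
for a fixed set $D$. The set of $\xi$ for which $x$ is outside the affine span of
$P(\xi)$ is a finite union of boxes anchored at $0$, of total measure $b_x$.
Discard the boxes of measure zero and truncate the first coordinate, to obtain a
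staircase $A_x$ of measure exactly $a$.

Suppose that $\zeta\in A_x^{(t)}$, with points $\xi^1,\dots,\xi^l\in A_x$ and a
set $I$ of at most $t-l$ exceptional indices. For each $c$, choose an affine
function $v_c$ that vanishes on $P(\xi^c)$ but not at $x$. Then
\[ y\longmapsto\prod_{c=1}^l v_c(y)\prod_{i\in I}(1+x_iy_i) \]
has degree at most $t$, and vanishes on $P(\zeta)$ but not at $x$. Hence, almost
surely, $x$ is a $t$-pivot whenever $\xi^x\in A_x^{(t)}$. Summing over $x$ and
taking expectations under $G^n$ proves~\eqref{eq:order}.
\end{proof}

\section{The generating function of the ranks}

Put
\[ R(z)=\frac1M\sum_{t\ge0}\bigl(r_t(\Gamma)-r_{t-1}(\Gamma)\bigr)z^t . \]
For the full factorial design on $k$ factors, $R(z)=((1+z)/2)^k$.

\begin{theorem}[Binomial comparison]\label{thm:gf}
If $\Gamma$ is $a$-spread and $k$ is given by~\eqref{eq:par}, then
\[
 R(z)\ge z\Bigl(\frac{1+z}2\Bigr)^{k+2}\quad(0<z\le1),\qquad
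 R(z)\le z\Bigl(\frac{1+z}2\Bigr)^{k+2}\quad(z\ge1).
\]
\end{theorem}

The proof uses a different symmetric law for each $z$. Let $0\le\tau<1$ and
$z>\tau$, $z\ne1$. Put $m(u)=u+\tau(1-u)$, and define $\gamma$ by
$m(\frac12)^\gamma=(1+z)/2$. Then $\gamma<1$, and $\gamma$ has the sign of $1-z$.
The function $G_0(u)=(m(u)^\gamma-z)/(1-z)$ is increasing and concave, with
$G_0(\frac12)=\frac12$ and $G_0(1)=1$. Let $G$ be the symmetric law that equals
$G_0$ on $[\frac12,1]$. Concavity gives $G_0(u)+G_0(1-u)\le1$, so $G\ge G_0$.
For either sign of $\gamma$, this says that
\begin{equation}\label{eq:step}
  \bigl(G(u)+z(1-G(u))\bigr)^{1/\gamma}\ge m(u)\qquad(0\le u\le1).
\end{equation}

The following lemma and its induction are modelled on Talagrand's inequality for
control by several points~\cite[\S3]{Talagrand}. The difference is that its two
sides use different measures.

\begin{lemma}[Covering]\label{lem:cover}
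Assume $\tau>0$, define $p$ by $\tau^p=z$, and let $q=\lceil\gamma/p\rceil$. For
staircases $A_1,\dots,A_q$, let $f(\zeta)$ be the minimum of
$|\{i:\zeta_i>\max_c\xi_i^c\}|$ over all choices of $\xi^c\in A_c$. Then
\[
 \Bigl(\int z^f\,dG^n\Bigr)^{1/\gamma}\ge\prod_{c=1}^q\mu(A_c)^{1/q}.
\]
\end{lemma}

\begin{proof}
We first show that every nonincreasing step function $g:[0,1]\to[\tau,1]$
satisfies
\begin{equation}\label{eq:onedim}
 \Bigl(\int g^p\,dG\Bigr)^{1/\gamma}\ge\int g\,d\mu .
\end{equation}
For the function $g_u$ equal to $1$ on $[0,u]$ and to $\tau$ elsewhere, this
is~\eqref{eq:step}.

If $z<1$, then $0<p<1$, and concavity of $v\mapsto v^p$ gives $\gamma\ge p$.
Outside finitely many points, $g^p$ is a convex combination $\sum\lambda_ug_u^p$.
Minkowski's inequality with exponent $1/p$, followed by Jensen's inequality,
gives
\[
 \Bigl(\int g\,d\mu\Bigr)^\gamma\le\Bigl(\sum\lambda_um(u)^p\Bigr)^{\gamma/p}
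 \le\sum\lambda_um(u)^\gamma\le\int g^p\,dG .
\]
If $z>1$, then $\gamma<0$, and we write $\ln g$ as a convex combination
$\sum\lambda_u\ln g_u$ instead. Two applications of H\"older's inequality give
\[
 \int g^p\,dG\le\prod\Bigl(\int g_u^p\,dG\Bigr)^{\lambda_u}
 \le\prod m(u)^{\gamma\lambda_u}\le\Bigl(\int g\,d\mu\Bigr)^\gamma .
\]
This proves~\eqref{eq:onedim}.

We now use induction on $n$, the case $n=0$ being trivial. Let $A_c(v)$ be the
section of $A_c$ at last coordinate $v$, and put
\[
 g_c(v)=\frac{\mu(A_c(v))}{\mu(A_c(0))},\qquad
 g=\max(\tau,g_1,\dots,g_q),\qquad \beta=\prod_c\mu(A_c(0))^{1/q}.
\]
Let $I(v)=\int z^{f(\cdot,v)}\,dG^{n-1}$. We can bound $f(\cdot,v)$ from above by
using the sections $A_c(0)$ and adding $1$ for the last coordinate. If
$g_c(v)>0$, we can instead replace the $c$-th section by $A_c(v)$ and add
nothing. The quantity $(\int z^f)^{1/\gamma}$ is nonincreasing in $f$, so the
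induction hypothesis gives
\[
 I(v)^{1/\gamma}\ge\beta\max\bigl(z^{1/\gamma},g_1(v)^{1/q},\dots,g_q(v)^{1/q}\bigr)
 \ge\beta\,g(v)^{p/\gamma}.
\]
By~\eqref{eq:onedim},
$(\int I\,dG)^{1/\gamma}\ge\beta\int g\,d\mu\ge\beta\prod_c(\int g_c\,d\mu)^{1/q}$,
which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gf}]
Take $\tau=1/(k+1)$. Since $(1+\tau)^{k+2}\le4$,
\[ \tau a=2^{-k}\ge\Bigl(\frac{1+\tau}2\Bigr)^{k+2}. \]
For $z\le\tau$ the theorem follows from $R(z)\ge zr_1/M\ge za$, and for $z=1$ it
is trivial. Otherwise use $G$, $\gamma$, $p$ and $q$ as above. Let $d_x(\zeta)$ be
the least $t$ with $\zeta\in A_x^{(t)}$. Apply Lemma~\ref{lem:cover} to $q$ copies
of $A_x$. As $d_x\le q+f\le1+\gamma/p+f$,
\[
 \Bigl(\int z^{d_x-1}\,dG^n\Bigr)^{1/\gamma}\ge z^{1/p}a=\tau a
 \ge\Bigl(\frac{1+z}2\Bigr)^{(k+2)/\gamma}.
\]
Choose $x$ uniformly from $\Gamma$ and $\zeta$ from $G^n$. By~\eqref{eq:order},
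$\Pr(d_x(\zeta)\le t)\le r_t/M$ for all $t$. Hence $R(z)\ge\E z^{d_x(\zeta)}$ for
$z<1$, and $R(z)\le\E z^{d_x(\zeta)}$ for $z>1$. Both inequalities follow.
\end{proof}

\begin{corollary}[Mean order and near-saturation]\label{cor:mean}
Let $\Gamma$ be $a$-spread. There are $M$ effects, linearly independent on
$\Gamma$, whose mean order is at most $k/2+2$. If $\lambda\ge0$ and
$t\ge k/2+1+\lambda\sqrt{k+2}$, then $r_t(\Gamma)\ge(1-e^{-2\lambda^2})M$.
\end{corollary}

\begin{proof}
Independent effects chosen greedily by increasing order have mean order $R'(1)$.
Comparing derivatives at $z=1$ in Theorem~\ref{thm:gf} gives
$R'(1)\le1+(k+2)/2$. For $z=e^s\ge1$ we have
\[ 1-r_t/M\le z^{-t-1}R(z)\le\exp\bigl(-st+(k+2)(s/2+s^2/8)\bigr). \]
Take $s=4\lambda/\sqrt{k+2}$.
\end{proof}

\section{Interactions of low order}

To bound a single rank of low order, we first approximate a staircase by a box.
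The device of revealing independent samples one bit at a time also appears in
Gilmer's work~\cite{Gilmer} on union-closed families.

\begin{lemma}[Approximation by a box]\label{lem:box}
Fix $0<\eps<1$. Let $A$ be a staircase with $\mu(A)=a=2^{-L}$, where $L$ is large
in terms of $\eps$. Put $\nu=\mu(\,\cdot\mid A)$, $\rho=L^{\eps-1}$ and
$C=\lceil2\rho^{-1}\ln L\rceil+2$. There are $u_1,\dots,u_n\in(0,1]$ with the
following properties.
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item $\nu(\xi_i>u_i)\le\rho$ for each $i$, and $\sum_i\nu(\xi_i>u_i)\le L^\eps$.
\item $\prod_iu_i\ge2^{-(1+o(1))L}$, uniformly in $n$ and $A$.
\item Let $G$ be a symmetric law with $G(v)/v^2$ nonincreasing, let $\zeta$ have
law $G^n$, and let $X=|\{i:\zeta_i>u_i\}|$. Then
$G^n(A^{(2C+s)})\ge\frac14\Pr(X\le s)$ for all integers $s\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0<c_1<\dots<c_T=1$, including all upper endpoints of the boxes of $A$,
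with $c_{l-1}/c_l\ge1-\rho$. For $e=(i,l)$ with $l\ge2$, take independent bits,
bit $e$ being on with probability $p_e=1-c_{l-1}/c_l$. Set $\xi_i=c_l$ for the
largest $l$ such that $(i,l)$ is on, and $\xi_i=c_1$ if there is none. Then
$\Pr(\xi_i\le c_l)=c_l$, so $\xi$ is a uniform point rounded up to the grid. We
may thus regard $A$ as an event of probability $a$ that is preserved by turning
bits off, and $\nu$ as the conditional law of the bits.

Put $\lambda_e=\Pr(A\mid e\text{ on})/a=\nu(e\text{ on})/p_e$. This number lies in
$[0,1]$ and is nonincreasing in $l$. Let
$\varphi(\lambda)=1-\lambda+\lambda\ln\lambda\ge(1-\lambda)^2/2$. A bit of mean
$\lambda p$ has relative entropy at least $p\varphi(\lambda)$ with respect to a
bit of mean $p$. Relative entropy with respect to a product measure is
superadditive, and that of $\nu$ is $\ln(1/a)$. Hence
\begin{equation}\label{eq:kl}
  \sum_ep_e\varphi(\lambda_e)\le L\ln2 .
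\end{equation}

Call $e$ \emph{hard} if $\lambda_e\le\rho$, and \emph{soft} otherwise. There is a
grid value $u_i$ such that $(i,l)$ is hard exactly when $c_l>u_i$.
By~\eqref{eq:kl}, $\sum_{\rm hard}p_e\le(1+o(1))L\ln2$. This gives the second
part of~(a). It also gives~(b), since $\prod u_i=\prod_{\rm hard}(1-p_e)$ and
$p_e\le\rho$. If $\xi\in A$ and $\xi_i>u_i$, then $A$ still holds when the lowest
hard bit $e$ of coordinate $i$ is turned on. So
$\nu(\xi_i>u_i)\le\lambda_e\le\rho$, which completes~(a).

For~(c), reveal $C$ independent samples from $\nu$ in parallel, one bit at a time.
Given the past, sample $c$ has bit $e$ on with probability $\lambda_{e,c}p_e$.
Here $\lambda_{e,c}\in[0,1]$, because $A$ is closed downwards. For fixed $e$, the
$\lambda_{e,c}$ are independent with mean $\lambda_e$. At each soft $e$, generate
one further bit with conditional probability $p_e$, coupled maximally with the
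event that some sample has $e$ on. The conditional probability that the further
bit is on while all samples have $e$ off is
\[
 \Bigl(\prod_c(1-\lambda_{e,c}p_e)-(1-p_e)\Bigr)_+\le p_e\prod_c(1-\lambda_{e,c}).
\]
To check this inequality, drop the positive part. Both sides are then affine in
each $\lambda_{e,c}$, and it holds when these are all $0$ or $1$.
By~\eqref{eq:kl}, the probability of any such failure is at most
\[ \sum_{\rm soft}p_e(1-\lambda_e)^C\le2L(1-\rho)^{C-2}\le\tfrac12 . \]
The further bits are independent, and describe a uniform point of
$Q=\prod[0,u_i]$. Therefore $\mu(A^{(C)}\mid Q)\ge\frac12$.

The coordinatewise maximum of two independent uniform points of $Q$ thus lies in
$A^{(2C)}$ with probability at least $\frac14$. Its coordinates are independent,
with distribution functions $(v/u_i)^2\le G(v)/G(u_i)$. By stochastic domination,
$G^n(A^{(2C)}\mid Q)\ge\frac14$. Finally, condition on the set
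$\{i:\zeta_i>u_i\}$, and resample those coordinates from $G$ conditioned on
$[0,u_i]$. The new point has law $G^n(\,\cdot\mid Q)$. If it lies in $A^{(2C)}$,
then $\zeta\in A^{(2C+X)}$. This proves~(c).
\end{proof}

For fixed orders we use the symmetric law $G_*$ with $G_*(u)=2^{-(1-u)/u}$ for
$u\ge\frac12$. We claim that $G_*(u)/u^2$ is nonincreasing and that
\begin{equation}\label{eq:gstar}
 \log_2\frac1{G_*(u)}\le\min\Bigl(\frac{1-u}u,\ 2\log_2\frac1u\Bigr)\qquad(0<u\le1).
\end{equation}
For $u\ge\frac12$ we have $uG_*'/G_*=(\ln2)/u\le2$. For $u\le\frac12$ we have
$G_*=1-e^{-y}$ with $y=u\ln2/(1-u)$, so $uG_*'/G_*=y/((e^y-1)(1-u))\le2$. This
gives the monotonicity, and hence the second bound in~\eqref{eq:gstar}. The first
bound is an equality for $u\ge\frac12$. For $u<\frac12$ it follows from
$\log_2s\,\log_2(1-s)\le1$ with $s=G_*(u)$. That product increases on
$(0,\frac12]$: its derivative has the sign of $(1-s)\ln(1-s)-s\ln s$, which is
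concave there and vanishes at both ends.

\begin{lemma}[Leaving the box]\label{lem:leave}
Fix $t\ge2$ and put $\eps=1/(4t)$. Let $A$ and the $u_i$ be as in
Lemma~\ref{lem:box}, and put $\omega_i=\log_2(1/G_*(u_i))$ and
$\Lambda=\sum_i\omega_i$. If $L$ is large in terms of $t$, then
\[
 \mu(A^{(t)})\ge\frac a{t!}\bigl(\min(\Lambda,L)-3L^{1-\eps}\bigr)_+^{t-1}.
\]
\end{lemma}

\begin{proof}
If some $u_i\le L^{-t}$, then freeing coordinate $i$ gives
$\mu(A^{(2)})\ge(1-\rho)a/u_i\ge aL^{t-1}$, and we are done. By~\eqref{eq:gstar}
we may therefore assume that every $\omega_i\le2t\log_2L$. Put $\kappa=L^\eps$ and
$\Delta=L^{1-2\eps}$. For large $L$,
\begin{equation}\label{eq:small}
 (2\kappa+t)\max_i\omega_i\le\Delta/2 .
\end{equation}

Cut $[0,1]$ into intervals, closed on the right, at the $u_i$ and at the endpoints
of the boxes of $A$. A \emph{cell} is a product of $n$ such intervals, so $A$ and
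$A^{(t)}$ are unions of cells. A \emph{vertex} is a pair $(i,I)$, where $I$ is an
interval above $u_i$. Give it the weight
\[ \frac{\omega_i|I|}{1-u_i}\le\frac{|I|}{u_i}, \]
the inequality coming from~\eqref{eq:gstar}. The vertices in coordinate $i$ have
total weight $\omega_i$. For a cell $E=\prod I_i$, let $S(E)$ be the set of
vertices of the form $(i,I_i)$. By Lemma~\ref{lem:box}(a), $|S(E)|$ has mean at
most $\kappa$ under $\nu$. Call two distinct vertices \emph{adjacent} if both
belong to $S(E)$ for some $E\subseteq A$. Call a vertex \emph{heavy} if its
neighbours have total weight more than $\Delta$, and \emph{light} otherwise.

An \emph{extension} is a pair $(E,T)$, where $E\subseteq A$ is a cell and $T$ is a
set of vertices in distinct coordinates, none of these coordinates being used by
$S(E)$. Let $E^T$ be the cell obtained from $E$ by substituting the intervals of
$T$, and let $\omega(T)$ be the product of the weights in $T$. For a fixed cell
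$E'$ and a fixed $T$, the bound on the weights gives
$\sum_{E:\,E^T=E'}\mu(E)\omega(T)\le\mu(E')$. Suppose now that a family of
extensions has all $E^T\subseteq A^{(t)}$, and that each cell $E^T$ arises from at
most $D$ sets $T$. Then
\begin{equation}\label{eq:count}
 \mu(A^{(t)})\ge\frac1D\sum_{(E,T)}\mu(E)\,\omega(T).
\end{equation}

\emph{Case 1: the heavy vertices have total weight at least $\Delta$.}
Take the extensions for which $|S(E)|\le2\kappa$, $|T|=t$, and $T$ contains an
adjacent pair. One point of $A$ covers $E$, another covers the pair, and $t-2$
indices remain, so $E^T\subseteq A^{(t)}$. Since $T\subseteq S(E^T)$, we may take
$D=(2\kappa+t)^t/t!$. Given $E$, choose in turn a heavy vertex, a neighbour of it,
and $t-2$ further vertices. By~\eqref{eq:small}, weight at least $\Delta/2$ is
available at each step. The eligible cells $E$ have measure at least $a/2$, by
Markov's inequality. So~\eqref{eq:count} gives
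\[
 \mu(A^{(t)})\ge\frac a2\Bigl(\frac\Delta{4\kappa+2t}\Bigr)^t
 \ge\frac a2\,5^{-t}L^{t-3/4}\ge aL^{t-1}.
\]

\emph{Case 2: the heavy vertices have total weight less than $\Delta$.}
Take the extensions for which $T$ consists of $t-1$ light vertices, adjacent
neither to each other nor to any light vertex of $S(E)$. Again
$E^T\subseteq A^{(t)}$. The light vertices of $S(E^T)$ induce a clique, possibly
empty, together with the $t-1$ isolated vertices of $T$. This determines $T$
unless the clique is a single vertex, in which case there are at most $t$
possibilities. So we may take $D=t$.

Given $E$, choose the vertices of $T$ in turn. Each vertex of $S(E)$, and each
vertex already chosen, excludes weight at most $\Delta+\max_i\omega_i\le2\Delta$.
Hence
\[
 \sum_T\omega(T)\ge\frac1{(t-1)!}\bigl(\Lambda-2\Delta(|S(E)|+t)\bigr)_+^{t-1}.
\]
By~\eqref{eq:count} and Jensen's inequality,
$\mu(A^{(t)})\ge\frac a{t!}(\Lambda-2\Delta(\kappa+t))_+^{t-1}$. It remains to
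note that $2\Delta(\kappa+t)\le3L^{1-\eps}$.
\end{proof}

\begin{theorem}[Rank at a fixed order]\label{thm:fixed}
Fix $t\ge2$. If $\Gamma$ is $a$-spread and $L=\log_2(1/a)$ is large in terms of
$t$, then
\[
 r_t(\Gamma)\ge\bigl(1-O(L^{-1/(5t)})\bigr)\,aM\,\frac{L^{t-1}}{t!},
\]
where the implied constant depends only on $t$.
\end{theorem}

\begin{proof}
We may assume that $r_t(\Gamma)\le aML^{t-1}$; the same bound then holds for $r_1$
and $r_2$. Put $\eps=1/(4t)$, and let $C=O(L^{1-\eps}\log L)$ be as in
Lemma~\ref{lem:box}. Lemma~\ref{lem:growth} with $\delta=1/L$ has $K\le L^t$. It
gives $Y\subseteq\Gamma$ with $|Y|\ge(1-1/L)M$ and
\[ r_{2C}(Y)\le M\,2^{-L+O(L^{1-\eps}\log^2L)}. \]
Apply Theorem~\ref{thm:order} to $Y$, and let $\Lambda_x$ be the number attached
to $A_x$ in Lemma~\ref{lem:leave}. Lemma~\ref{lem:box}(c) with $s=0$ gives
$G_*^n(A_x^{(2C)})\ge2^{-\Lambda_x-2}$. So~\eqref{eq:order} with $G=G_*$ yields
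\[ \sum_{x\in Y}2^{-\Lambda_x}\le4\,r_{2C}(Y). \]
Consequently, all but at most $M/L$ points of $Y$ have
$\Lambda_x\ge L-O(L^{1-\eps}\log^2L)$. Now use~\eqref{eq:order} with the uniform
law, together with Lemma~\ref{lem:leave}:
\[
 r_t(\Gamma)\ge\sum_{x\in Y}\mu(A_x^{(t)})
 \ge\Bigl(1-\frac2L\Bigr)\frac{aM}{t!}\bigl(L-O(L^{1-\eps}\log^2L)\bigr)^{t-1}.\qedhere
\]
\end{proof}

\begin{theorem}[Rank at a proportional order]\label{thm:linear}
Fix $0<\alpha<\frac12$, and let
$h(\alpha)=-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)$. Uniformly over
$a$-spread sets $\Gamma$, as $L\to\infty$,
\[ r_{\lfloor\alpha L\rfloor}(\Gamma)\ge aM\,2^{(h(\alpha)-o(1))L}. \]
\end{theorem}

\begin{proof}
For $0<z<1$, let $G_z$ be the law in~\eqref{eq:step} with $\tau=0$, so that
$2^{-\gamma}=(1+z)/2$. Its density is proportional to $\max(u,1-u)^{\gamma-1}$ and
varies by a factor of at most $2$. Hence $G_z(u)/u^2$ is nonincreasing.

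Fix $0<\beta<\alpha$ and $x\in\Gamma$. Apply Lemma~\ref{lem:box} to $A_x$ with
$\eps=\frac12$ and $G=G_z$. By~\eqref{eq:step} and part~(b),
\[ \E z^X\ge\prod_iu_i^\gamma\ge a(1+z)^L\,2^{-o(L)}. \]
Reweight the probability measure by $z^X$. Then $X$ is still a sum of independent
bits, now with odds $z(1-G_z(u_i))/G_z(u_i)$. Let $\bar X(z)$ be its mean, and
consider $z=e^{-l/L}$ for $1\le l\le\lceil L^2\rceil$. Between consecutive values,
$\gamma$ changes by $O(1/L)$. The density of $G_z$, the odds and $\bar X(z)$
therefore change by factors $1+O(1/L)$. At the last value,
\[ \bar X(z)\le2z\sum_i(u_i^{-1}-1)\le2z\prod_iu_i^{-1}=o(1). \]

Take the least $l$ with $\bar X(z)\le\beta L$. Either
$\bar X(z)\ge\beta L-O(1)$, or $l=1$ and $z^L=e^{-1}$. By Chebyshev's inequality,
$|X-\bar X(z)|\le2\sqrt L$ has reweighted probability at least $\frac34$. In both
cases we obtain, for the original measure,
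\[
 \Pr\bigl(X\le\beta L+2\sqrt L\bigr)\ge\frac3{4e}\,z^{-(\beta L-3\sqrt L)}\,\E z^X
 \ge a\,2^{(h(\beta)-o(1))L}.
\]
The last step uses $z^{-s}(1+z)\ge2^{h(s)}$ for $0<s<1$. Since $C=o(L)$,
Lemma~\ref{lem:box}(c) gives a lower bound of the same form for
$G_z^n(A_x^{(\lfloor\alpha L\rfloor)})$.

The chosen $l$ depends on $x$, but one value serves at least
$M/\lceil L^2\rceil$ points. Apply~\eqref{eq:order} with the corresponding law,
and let $\beta$ tend to $\alpha$.
\end{proof}

For a design of strength two without repeated runs, Lemma~\ref{lem:lev} allows us
to take $M=N$ and $aM=n+1$. This gives the three statements in the introduction.

\section{Sharpness}\label{sec:sharp}

The extremal examples are Kronecker products, whose regular versions are the usual
extremal examples for sumsets~\cite{EZ,GT}. Let $\mathsf H$ be a Hadamard matrix
of order $m\ge2$ whose first column consists of ones.

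\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item Let $F$ be the full factorial design on $k\ge1$ factors, with a column of
ones adjoined. Deleting the constant column of $\mathsf H\otimes F$ gives a design
of strength two with $N=m2^k$ distinct runs and $n+1=m(k+1)$. For $t\ge1$ it has
$r_t=m\sum_{i\le t}\binom ki$.
\item Let $q\ge5$ be odd, and let $H_q=\{y\in\Fpm^q:y_1\cdots y_q=1\}$. Then
$\mathsf H\otimes H_q$ is an even--odd design of strength three with $N=m2^{q-1}$
distinct runs and $n=mq$. It has $r_t\le m\sum_{i\le t}\binom qi$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases the columns of the Kronecker product are orthogonal. A run
determines its row of the second factor, through the first column of $\mathsf H$,
and then its row of $\mathsf H$. So the runs are distinct. They fall into $m$
blocks, one for each row of $\mathsf H$.

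In~(a), $\mathsf H$ is invertible, so $V_1$ consists of all functions that are
affine on each block. Hence $V_t$ consists of all functions of degree at most $t$
on each block.

In~(b), each column restricts on a block to $\pm y_i$ for some $i$, which gives
the bound on $r_t$. A product of one or three columns restricts to plus or minus
an effect of order one or three, and so sums to zero on each block. The $q$
columns built from the first column of $\mathsf H$ have product $1$. So do the
four columns built from two columns of $\mathsf H$ and two columns of $H_q$. Thus
the design has strength three and is even--odd.
\end{proof}

In~(a), $L=k-\log_2(k+1)$. As $k\to\infty$, these designs have
$r_t\sim(n+1)L^{t-1}/t!$ for fixed $t$, and
$r_{\lfloor\alpha L\rfloor}=(n+1)2^{(h(\alpha)+o(1))L}$. Every saturated model
has mean order at least $k/2$, and $r_t=o(N)$ when $(k/2-t)/\sqrt k\to\infty$. So
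the leading terms in Theorems~\ref{thm:fixed} and~\ref{thm:linear} and in
Corollary~\ref{cor:mean} cannot be improved. In~(b), $L\sim q$, so the constant
$1/t!$ remains best possible for even--odd designs of strength three.

We have not proved that the designs in~(a) minimize $r_t$ exactly among designs of
strength two with the same numbers of factors and of runs, all distinct. We leave
this as a question.

\end{document}
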